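\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcounter{algorithm}
\newenvironment{algorithm}[1]{\refstepcounter{algorithm}\noindent
  \textbf{Algorithm~\thealgorithm: #1}\par\smallskip\noindent\ignorespaces}{}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
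\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\bfmu}{\bm{\mu}}
\newcommand{\bfSigma}{\bm{\Sigma}}
\newcommand{\bfLambda}{\bm{\Lambda}}
\newcommand{\tB}{\widetilde{\bB}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\normal}{\mathcal{N}}
\DeclareMathOperator{\mrd}{MRD}

\title{A short proof of sparsity preservation\\ for the multi-resolution filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Filtering on a large spatial grid is feasible only if the covariance matrices can be stored compactly at every time point. The multi-resolution filter of Jurek and Katzfuss stores block-sparse square roots, and its main theorem says that the Kalman update preserves their sparsity pattern. We give a short, self-contained proof of this theorem. We take one column of an inverse Cholesky factor and show that its part outside the pattern has norm zero. The patterns of the Cholesky factor and of the updated square root then follow by one multiplication each. The argument uses no graph theory, conditional independence, or induction. We also recover the memory and time bounds of the filter, and we show that the nesting condition behind the proof is necessary.
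\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction\label{sec:intro}}

Environmental fields are often tracked on grids with so many points that a dense covariance matrix does not fit in memory, which rules out the exact Kalman filter \citep{Kalman1960}. A sparse approximation helps only if it is still sparse after new data have been assimilated. Most patterns are not, because the update involves a matrix inverse.

\citet{Jurek2021} found a pattern that survives. Their multi-resolution filter (MRF), built on the spatial approximation of \citet{Katzfuss2017}, represents a covariance matrix as $\bB\bB'$, where each column of $\bB$ is supported on one region of a recursive partition. The update replaces $\bB$ by $\bB(\bL^{-1})'$, where $\bL$ is the Cholesky factor of a posterior precision matrix $\bfLambda$. Their main theorem states that $\bfLambda$, $\bL$, $\bL^{-1}$, and the new square root all stay within the patterns prescribed by the partition.

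The original proof translates the partition into a homogeneous graph with a suitable elimination order, and then appeals to a theorem of \citet{Khare2012}. Related results have since been obtained from conditional independence \citep{Jurek2022}, from the algebra of homogeneous chordal patterns \citep{Tuncel2023}, and from nested dissection \citep{Cao2026}.

Here, we prove the theorem directly by starting with the inverse factor $\bU=(\bL^{-1})'$. Triangularity and positive definiteness give the pattern of $\bU$ in one line of algebra. The two remaining factors are the products $\bfLambda\bU$ and $\bB\bU$. The complete proof takes three short paragraphs, and the only fact it uses about Cholesky factors is their definition.

Section \ref{sec:mrf} recalls the MRF. Section \ref{sec:properties} states the theorem, a converse, and the resulting complexity bounds. Section \ref{sec:connections} compares the argument with earlier ones and credits its ingredients. Section \ref{sec:conclusion} concludes, and Appendix \ref{app:proofs} contains all proofs.

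%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The multi-resolution filter (MRF)\label{sec:mrf}}

The model and the algorithms in this section are those of \citet{Jurek2021}.

\subsection{State-space model and filter}

The state $\bx_t$ is indexed by the grid $\cI=\{1,\ldots,n\}$, and $\by_t$ holds the $n_t$ observations at time $t$. They satisfy
\[
\bx_t\mid\bx_{t-1}\sim\normal(\bA_t\bx_{t-1},\bQ_t),\qquad
\by_t\mid\bx_t\sim\normal(\bH_t\bx_t,\bR_t),
\]
with $\bx_0\sim\normal(\bfmu_{0|0},\bfSigma_{0|0})$ and $\bR_t$ positive definite. The filter uses the multi-resolution decomposition (MRD) described in Section \ref{sec:mrd}.

\begin{framed}
\begin{algorithm}{Multi-resolution filter}\label{alg:mrf}
Start from $\bB_{0|0}=\mrd(\bfSigma_{0|0})$, and repeat for $t=1,2,\ldots$:
\begin{enumerate}
\item \textbf{Forecast.} Set $\bfmu_{t|t-1}=\bA_t\bfmu_{t-1|t-1}$, $\bB^F=\bA_t\bB_{t-1|t-1}$, and
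\[
\bB_{t|t-1}=\mrd\big(\bB^F(\bB^F)'+\bQ_t\big).
\]
\item \textbf{Update.} With $\bL_t$ lower triangular with positive diagonal, set
\begin{align*}
\bfLambda_t&=\bI+\bB_{t|t-1}'\bH_t'\bR_t^{-1}\bH_t\bB_{t|t-1}=\bL_t\bL_t',\\
\bB_{t|t}&=\bB_{t|t-1}(\bL_t^{-1})',\\
\bfmu_{t|t}&=\bfmu_{t|t-1}+\bB_{t|t}\bB_{t|t}'\bH_t'\bR_t^{-1}(\by_t-\bH_t\bfmu_{t|t-1}).
\end{align*}
\end{enumerate}
\end{algorithm}
\end{framed}

From now on we drop the time index and write $\bB=\bB_{t|t-1}$ and $\tB=\bB_{t|t}$. The matrix $\bfLambda$ is positive definite, being the identity plus a positive semidefinite matrix.

\subsection{The multi-resolution decomposition\label{sec:mrd}}

The grid is partitioned recursively. The only region at resolution $0$ is $\cI$, and each region at resolution $m<M$ is a disjoint union of regions at resolution $m+1$. Regions at resolution $M$ are called \emph{finest}. We label regions by $\rho$, write $\cI_\rho$ for the grid points of $\rho$, and write $\sigma\prec\rho$ if $\sigma$ contains $\rho$ and has a lower resolution. A region $\rho$ at resolution $m$ has a set $\cK_\rho\subseteq\cI_\rho$ of $r_m$ knots, and the knot sets partition $\cI$. Let $N=\sum_{m=0}^M r_m$.

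\begin{framed}
\begin{algorithm}{Multi-resolution decomposition of $\bfSigma$}\label{alg:mrd}
For $m=0,\ldots,M$ and each region $\rho$ at resolution $m$, form the following matrices, whose rows are labeled by grid points:
\begin{gather*}
\bW_\rho=\bfSigma[\cI_\rho,\cK_\rho]-\sum_{\sigma\prec\rho}\bB_\sigma[\cI_\rho,:]\,\bB_\sigma[\cK_\rho,:]',\\
\bV_\rho=\bW_\rho[\cK_\rho,:],\qquad \bB_\rho=\bW_\rho\bV_\rho^{-1/2}.
\end{gather*}
Pad each $\bB_\rho$ with zeros in the rows outside $\cI_\rho$, and let $\bB^m$ collect these blocks for resolution $m$. The output is $\mrd(\bfSigma)=(\bB^M,\ldots,\bB^0)$.
\end{algorithm}
\end{framed}

This is the original recursion with $\bB_\sigma$ substituted for $\bW_\sigma\bV_\sigma^{-1/2}$. As there, the $\bV_\rho$ are taken to be invertible.

If the $j$th column $\bb_j$ of the output comes from the block $\bB_\rho$, put $D_j=\cI_\rho$. Then $\bb_j$ vanishes outside $D_j$. Because the columns run from fine to coarse resolution, their regions are \emph{nested}:
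\begin{equation}\label{eq:nest}
i<j\quad\Longrightarrow\quad D_i\subseteq D_j\ \text{ or }\ D_i\cap D_j=\emptyset .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Properties of the filter\label{sec:properties}}

\subsection{Sparsity and memory requirements\label{sec:sparsity}}

The structural zeros of $\bB$ are the positions $(p,j)$ with $p\notin D_j$. Those of $\bB'\bB$ are therefore the positions $(i,j)$ with $D_i\cap D_j=\emptyset$, and $\bfLambda$ is assigned the same pattern. We write $\Sp(\cdot)$ for the set of matrices that vanish at all structural zeros of the argument, and $\bfLambda^L$ for the lower triangle of $\bfLambda$. The assumption on the data is the block-diagonality condition of \citet[Assumption~1]{Jurek2021}.

\begin{assumption}\label{ass:hr}
Each observation is assigned to one finest region, and its row of $\bH$ vanishes outside that region. The entries of $\bR$ between observations assigned to different regions are zero.
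\end{assumption}

The main theorem is Proposition 3 of \citet{Jurek2021}; numbering refers to the arXiv version.

\begin{proposition}\label{prop:main}
If Assumption \ref{ass:hr} holds, then
\begin{enumerate}
\item $\bfLambda\in\Sp(\bB'\bB)$;
\item $\bL\in\Sp(\bfLambda^L)$ and $\bL^{-1}\in\Sp(\bfLambda^L)$;
\item $\tB\in\Sp(\bB)$.
\end{enumerate}
Explicitly, $\bfLambda[i,j]=\bL[i,j]=\bL^{-1}[i,j]=0$ whenever $i\neq j$ and $D_i\cap D_j=\emptyset$, and $\tB[p,j]=0$ whenever $p\notin D_j$.
\end{proposition}

Every forecast step applies the MRD with the same partition, so $\bB_{t|t}$ has the same pattern at all times.

The proof of the explicit form needs only \eqref{eq:nest} and the fact that $\bH'\bR^{-1}\bH$ vanishes between disjoint sets $D_i$ and $D_j$. In particular, $\bB$ may be rectangular or singular, and the $D_j$ may be empty. Hence Part 2 remains true if the zeros of $\bfLambda$ caused by unobserved regions are also counted as structural. To see this, let $E$ be the union of the finest regions that have observations. Setting the rows of $\bB$ outside $E$ to zero does not change $\bfLambda$, and the proof applies to the sets $D_j\cap E$.

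\citet{Jurek2021} suspected that their pattern is essentially the only one that filtering preserves. For the update in Algorithm \ref{alg:mrf}, condition \eqref{eq:nest} is indeed necessary.

\begin{proposition}\label{prop:converse}
Let $D_1,\ldots,D_n$ be arbitrary subsets of $\cI$, and let $\bH=\bR=\bI$. Suppose that $\tB$ vanishes at all $(p,j)$ with $p\notin D_j$ whenever $\bB$ does. Then \eqref{eq:nest} holds.
\end{proposition}

Returning to the MRF, Proposition \ref{prop:main} shows that the update matrices require $\order(nN)$ memory.

\begin{proposition}\label{prop:count}
Under Assumption \ref{ass:hr}, there are at most $N$ nonzero entries in each row of $\bB$ and $\tB$, and in each column of $\bfLambda^L$, $\bL$, and $\bL^{-1}$.
\end{proposition}

\subsection{Computation time\label{sec:time}}

To count operations, we suppose that $n_t=\order(n)$, that each finest region has $\order(N)$ observations, and that an entry of $\bQ_t$ can be evaluated in constant time. The original count relies on the same conventions, together with locality of the evolution.

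\begin{assumption}\label{ass:local}
There is a constant $c$ such that the nonzero entries in any row of $\bA_t$ lie in at most $c$ finest regions.
\end{assumption}

The following bound is Proposition 6 of \citet{Jurek2021}, here without requiring the $r_m$ to be equal.

\begin{proposition}\label{prop:time}
Under Assumptions \ref{ass:hr} and \ref{ass:local}, one time step of Algorithm \ref{alg:mrf} takes $\order(nN^2)$ operations.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connections to existing proofs\label{sec:connections}}

\subsection{Graphs, conditional independence, and closure under products}

\citet{Jurek2021} use two supplementary lemmas to show that the graph of $\bB'\bB$ is homogeneous and that its vertex order is a Hasse-tree-based elimination scheme. Part 2 then follows from \citet[Thm.~1]{Khare2012}, and Part 3 from a calculation with block matrices. The theorem of Khare and Rajaratnam also has a converse direction, which is the analogue of Proposition \ref{prop:converse} for $\bL$ and $\bL^{-1}$. \citet[Prop.~3]{Hirano2024} extend the sparsity result to a filter with rectangular square roots, and our proof covers that case unchanged.

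\citet[Props.~1--2]{Jurek2022} treat the related hierarchical Vecchia approximation, whose square root is triangular. They characterize the zeros of Cholesky factors by ordered conditional independence, and then verify the required independences. \citet{Cao2026} consider basis functions attached to a binary tree. Relying on known sparsity of inverse Cholesky factors under nested dissection, they show that multiplication by the inverse factor preserves the pattern of their basis matrix.

The shortest earlier route known to us combines standard facts about homogeneous chordal patterns, as presented by \citet{Tuncel2023}. Written out for the MRF, it has three steps after Part 1:
\begin{enumerate}
\item[(i)] An induction over the Cholesky recursion shows that $\bL$ has no fill-in.
\item[(ii)] Triangular matrices with this pattern are closed under products and inverses, which gives the pattern of $\bL^{-1}$.
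\item[(iii)] The pattern of the product $\bB(\bL^{-1})'$ is checked.
\end{enumerate}
In our proof, the single identity \eqref{eq:key} takes the place of the induction in (i) and the closure argument in (ii). Absence of fill-in is then a by-product, obtained in the same way as (iii).

\subsection{Columns of the inverse Cholesky factor}

The ingredients of our argument are classical. The relation $\bfLambda\bU=\bL$ says that the $j$th column of $\bU$ solves a linear system with the leading $j\times j$ submatrix of $\bfLambda$. This fact underlies factorized approximate inverses \citep{Kolotilina1993} and the regression interpretation of Cholesky factors \citep{Pourahmadi1999}. The resulting pattern of $\bU$ is a special case of its known description by the elimination tree \citep{Liu1990,Bridson1999}.

What we add is the observation that, under \eqref{eq:nest}, this leading submatrix splits into two uncoupled blocks, one for the columns inside $D_j$ and one for those outside, and that all of Parts 2 and 3 follow from this split. None of the results cited in this section is used in the proofs.

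%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions\label{sec:conclusion}}

The MRF update preserves sparsity because every basis vector that precedes $\bb_j$ lies either inside the region of $\bb_j$ or entirely outside it. This one property yields the full theorem of \citet{Jurek2021}, and it cannot be weakened for their update. To check that a new multi-resolution basis keeps its pattern under that update, it is therefore enough to verify \eqref{eq:nest} and that the observations do not couple disjoint regions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs\label{app:proofs}}

Throughout, $\be_j$ is the $j$th unit vector and $\bU=(\bL^{-1})'$. Thus $\bU$ is upper triangular, $\bfLambda\bU=\bL$, and $\bB\bU=\tB$.

\begin{proof}[Proof of Proposition \ref{prop:main}]
By Assumption \ref{ass:hr}, $\bG=\bH'\bR^{-1}\bH$ vanishes between different finest regions. Each $D_j$ is a union of finest regions, so
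\begin{equation}\label{eq:orth}
\bfLambda[i,j]=\bb_i'\bG\bb_j=0\qquad\text{if } i\neq j \text{ and } D_i\cap D_j=\emptyset .
\end{equation}
This is Part 1.

Fix $j$ and write $\bU\be_j=\bv+\bw$, where $\bw$ keeps the entries with index $k<j$ and $D_k\cap D_j=\emptyset$, and $\bv$ keeps the others. By \eqref{eq:nest}, $v_i\neq0$ only if $i\le j$ and $D_i\subseteq D_j$. Hence $\bw'\bfLambda\bv=0$ by \eqref{eq:orth}, and
\begin{equation}\label{eq:key}
\bw'\bfLambda\bw=\bw'\bfLambda\bU\be_j=\bw'\bL\be_j=0,
\end{equation}
where the last equality holds because $\bL[k,j]=0$ for $k<j$. Since $\bfLambda$ is positive definite, $\bw=\bfzero$. This is the claim for $\bL^{-1}=\bU'$.

The $j$th columns of $\bL$ and $\tB$ are therefore $\bfLambda\bv$ and $\bB\bv$. If $k>j$ and $D_k\cap D_j=\emptyset$, then the $k$th entry of $\bfLambda\bv$ is zero by \eqref{eq:orth}, which completes Part 2. Finally, $\bB\bv$ is a combination of columns that vanish outside $D_j$, which is Part 3.
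\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Let $i<j$ with $D_i\cap D_j\neq\emptyset$. Take $\bb_i$ and $\bb_j$ to be the indicator vectors of $D_i$ and $D_j$, set all other columns of $\bB$ to zero, and let $\bu=\bU\be_j$. The $i$th row of $\bfLambda\bu=\bL\be_j$ reads
\[
(1+|D_i|)\,u_i+|D_i\cap D_j|\,u_j=0 .
\]
As $u_j=1/\bL[j,j]>0$, we have $u_i\neq0$. A point $p\in D_i\setminus D_j$ would then give $\tB[p,j]=u_i\neq0$, contrary to the hypothesis. Thus $D_i\subseteq D_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
For a grid point $p$, let $P(p)=\{j:p\in D_j\}$. Exactly one region at each resolution contains $p$, so $|P(p)|=N$. Row $p$ of $\bB$ and of $\tB$ vanishes outside $P(p)$.

For a column index $i$, pick any $p\in D_i$. If $k\ge i$ and $D_k$ meets $D_i$, then $D_i\subseteq D_k$ by \eqref{eq:nest}, and so $k\in P(p)$. By Proposition \ref{prop:main}, column $i$ of $\bfLambda^L$, $\bL$, and $\bL^{-1}$ vanishes outside $P(p)$.
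\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
All points $p$ of a finest region share the same set $P(p)$. Such a region has at most $N$ points, because each of them is a knot of one of the $M+1$ regions that contain it.

\emph{Forecast step.} By Assumption \ref{ass:local}, a row of $\bB^F$ is a combination of at most $cN$ rows of $\bB_{t-1|t-1}$, whose supports lie in at most $c$ of the sets $P(p)$. It therefore has at most $cN$ nonzero entries and costs $\order(N^2)$. Any single entry of $\bfSigma=\bB^F(\bB^F)'+\bQ_t$ then costs $\order(N)$.

The matrices $\bW_\rho$ have $\sum_m nr_m=nN$ entries in total. Each requires one entry of $\bfSigma$ and an inner product of length at most $N$. For $\rho$ at resolution $m$, forming $\bB_\rho$ from $\bW_\rho$ costs $\order(|\cI_\rho|r_m^2)$, since $r_m\le|\cI_\rho|$. Summing over all regions gives $\order(nN^2)$.

\emph{Update step.} Consider a finest region $\rho$ with column set $P$ and $s=\order(N)$ observations, and let $\bH_\rho$ and $\bR_\rho$ be its blocks of $\bH$ and $\bR$. Its contribution to $\bfLambda[P,P]$ is $\bF'\bR_\rho^{-1}\bF$, where $\bF=\bH_\rho\bB[\cI_\rho,P]$ is of size $s\times N$. This costs $\order(sN^2)$, so $\bfLambda$ costs $\order(nN^2)$.

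Step $i$ of the outer-product Cholesky algorithm subtracts the outer product of the $i$th column of $\bL$. By Proposition \ref{prop:count}, each of the $n$ steps costs $\order(N^2)$.

Next, $\bL\tB'=\bB'$, and row $p$ of $\tB$ vanishes outside $P=P(p)$. This row is thus found from the $N\times N$ triangular system
\[
\bL[P,P]\,\tB[p,P]'=\bB[p,P]'
\]
in $\order(N^2)$ operations. For $p\in D_i$, the same system with right-hand side $\be_i[P]$ gives column $i$ of $\bL^{-1}$, should it be wanted.

Finally, the two means require a fixed number of products of a vector with a matrix having $\order(nN)$ nonzero entries, and one solve with each block $\bR_\rho$, which has already been factored.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
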